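# Compressing the Fixed Inputs of Approximately Equivariant Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant model can represent a non-equivariant operator if it is given extra inputs that stay fixed when the data are transformed. Ashman et al. (2024) proved this with a super-exponential number of fixed inputs, and left open how many are needed. We study this question while tracking the model's *sensitivity*: the norm of the fixed inputs times the Lipschitz constant with respect to them. Consider an orthogonal action of a finite group, or of a compact Lie group with abelian identity component, whose irreducible constituents have dimension at most $d$. We prove that any number of fixed inputs can be replaced by $k\ge2$ of them. The represented operator is unchanged, and the sensitivity grows by a factor of at most $Cd^{1/k}$, where $C$ is absolute. Permutations show that this factor is optimal up to the constant, and dihedral groups show that no such bound holds for $k=1$. For these groups, and for 1-Lipschitz operators on the unit ball of $\mathbb R^n$ that fix the origin, the worst-case sensitivity with $k\ge2$ inputs is therefore $\Theta(n^{1/2+1/k})$. The upper bounds use the classification of finite simple groups.

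## 1 Introduction

Many learning problems have a symmetry that holds only approximately (Wang et al., 2022). Ashman et al. (2024) handle such problems by writing the target operator as $T\approx E(\,\cdot\,,t_1,\dots,t_k)$, where $E$ is equivariant and the inputs $t_b$ are fixed. Positional encodings are a familiar instance. To resolve $n$ basis functions, their constructions use $2n$ fixed inputs for linear operators and super-exponentially many for nonlinear ones. They ask for the true growth rate, and suggest studying it through the equivariance error $\|Tgu-gTu\|$.

Later work shows that, for compact groups, any fixed input with trivial stabiliser gives universality (Goel et al., 2026; Michaeli et al., 2026). This criterion is qualitative. If some group element barely moves the fixed inputs, then $E$ must amplify a tiny difference in order to break that symmetry. It is therefore open from these results whether a model with few fixed inputs can be as well conditioned as a model with many.

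Our contributions are the following.

1. We prove a compression theorem for finite groups and for compact Lie groups with abelian identity component (Theorem 2). Every model can be rewritten with $k\ge2$ fixed inputs at a cost of $Cd^{1/k}$ in sensitivity, where $d$ is the largest irreducible dimension. Thus $O(\log 2d)$ inputs are as good as any number, up to an absolute constant. The bound involves neither the operator, the original number of inputs, nor the order of the group.
2. We prove a matching lower bound for every $k$ (Theorem 3). It holds for a linear operator, even when constant approximation error is allowed. It identifies permutations as the hardest finite symmetry of $\mathbb R^n$ to break with $k\ge2$ inputs, up to an absolute constant.

## 2 Background

Let $\mathbb H$ be a real separable Hilbert space on which a group $G$ acts by orthogonal maps. The group acts entrywise on tuples $s\in\mathbb H^K$, and we put $\|s\|^2=\sum_b\|s_b\|^2$. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

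### 2.1 Models with Fixed Inputs

Let $\mathcal U$ be a $G$-space, and let $\mathcal Y$ be a normed space on which $G$ acts by linear isometries.

**Definition 1 (Model and sensitivity).** A *model with $K$ fixed inputs* is a pair $(E,s)$, where $s\in\mathbb H^K$ and $E\colon\mathcal U\times\mathbb H^K\to\mathcal Y$ satisfies $E(gu,gr)=gE(u,r)$. It *represents* the operator $E(\,\cdot\,,s)$. Its *sensitivity* is
$$\kappa(E,s)=\Lambda(E)\,\|s\|,\qquad \Lambda(E)=\sup_u\operatorname{Lip}E(u,\,\cdot\,),$$
with $\kappa=\infty$ if $\Lambda=\infty$.

Sensitivity bounds the change in the output per unit of relative error in the fixed inputs. It is unaffected by a change of units for those inputs. It also controls the equivariance error. If $E(\,\cdot\,,s)$ is uniformly within $\varepsilon$ of $T$, then $gE(u,s)=E(gu,gs)$ gives
$$\|T(gu)-gT(u)\|\le2\varepsilon+\Lambda(E)\,\|gs-s\|.\tag{1}$$

### 2.2 Exchanging Fixed Inputs

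**Definition 2 (Domination).** A tuple $t\in\mathbb H^k$ *dominates* $s\in\mathbb H^K$ if $\|gt-t\|\ge\|gs-s\|$ for all $g\in G$.

**Proposition 1 (Exchange).** Suppose that $t$ dominates $s$ and $\|t\|\ge\|s\|$. Then there is an equivariant 1-Lipschitz map $\Phi\colon\mathbb H^k\to\mathbb H^K$ with $\Phi(t)=s$ and $\Phi(0)=0$. For every model $(E,s)$, the map $E'(u,r)=E(u,\Phi(r))$ gives a model $(E',t)$ that represents the same operator and has $\Lambda(E')\le\Lambda(E)$.

*Proof.* We use the equivariant Kirszbraun theorem of Cavagnari et al. (2023, Theorem 2.13). It states that a Lipschitz map from a subset of a Hilbert space into that space, whose graph is invariant under a group of linear isometries, has an equivariant extension with the same constant. The hypotheses make $(gt,0)\mapsto(0,gs)$, $0\mapsto0$ a well-defined 1-Lipschitz map in $\mathbb H^k\oplus\mathbb H^K$. Extend it, restrict to the first summand, and project onto the second. ∎

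## 3 Compression of Fixed Inputs

By Proposition 1, our task is to find dominating tuples that have few entries and small norm. We start with translations, where there is a formula.

**Theorem 1 (Compression for translations).** Let $G$ be a second countable locally compact abelian group, acting on $\mathbb H=L^2(G)$ by translation. Every model can be replaced by a model with one fixed input that represents the same operator and has no larger sensitivity.

*Proof.* Define $t$ by $\hat t=(\sum_b|\hat s_b|^2)^{1/2}$. This function is real and even, so $t$ is real. Plancherel's theorem gives $\|t\|=\|s\|$ and
$$\|gt-t\|^2=\int|\chi(g)-1|^2\sum_b|\hat s_b(\chi)|^2\,d\chi=\|gs-s\|^2.$$
Apply Proposition 1. ∎

This argument works because the complex irreducible representations of an abelian group are one-dimensional. Our main result gives the cost of higher dimensions. Call $G$ *virtually toral* if it is a compact Lie group with abelian identity component. All finite groups are included. Actions of these groups are assumed to be strongly continuous.

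**Theorem 2 (Compression).** Let $G$ be virtually toral, and suppose that every irreducible subrepresentation of $\mathbb H$ has real dimension at most $d$. For all $K\ge1$ and $k\ge2$, every $s\in\mathbb H^K$ is dominated by some $t\in\mathbb H^k$ with
$$\|s\|\le\|t\|\le Cd^{1/k}\|s\|.$$
Hence every model $(E,s)$ can be replaced by a model $(E',t)$ with $k$ fixed inputs that represents the same operator and satisfies $\kappa(E',t)\le Cd^{1/k}\kappa(E,s)$.

The proof is in Appendices A and B. A packing argument reduces the problem to primitive groups. For these, Gaussian noise detects the elements that are far from the identity in normalised Frobenius norm. The remaining elements come from rotations and from symmetric groups acting on tensor factors, and we detect them with an explicit family of vectors. A very large symmetric factor needs a separate construction.

We next show that the theorem is sharp. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$, and take $\mathcal U=\mathbb B$ and $\mathcal Y=\mathbb H=\mathbb R^n$.

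**Theorem 3 (Optimal sensitivity).**

1. Let $G\le O(n)$ be virtually toral, and let $T\colon\mathbb B\to\mathbb R^n$ be 1-Lipschitz with $T(0)=0$. Then $T$ is represented with $n$ fixed inputs and sensitivity at most $2\sqrt n$. For each $k\ge2$, it is represented with $k$ fixed inputs and sensitivity at most $Cn^{1/2+1/k}$. Both models are 1-Lipschitz in $u$.
2. Let $n\ge3$, let $G=\operatorname{Sym}(n)$ permute coordinates, and let $T$ be the cyclic shift. Every model with $k\ge1$ fixed inputs that is within $1/2$ of $T$ on $\mathbb B$ has sensitivity at least $n^{1/2+1/k}/50$.
3. Let $G\le O(2)$ be dihedral of order $2q$, and let $T$ be rotation by $\pi/2$. Every model with one fixed input that is within $1/2$ of $T$ on $\mathbb B$ has sensitivity at least $q/\pi$.

*Proof.* (1) View $r\in\mathbb H^n$ as a matrix. Let $\bar r$ be the nearest matrix, in Frobenius norm, with operator norm at most one. The map $r\mapsto\bar r$ is equivariant and 1-Lipschitz. Put $E(u,r)=\bar r\,T(\bar r^{\mathsf T}u)$. Then $E$ is equivariant and 1-Lipschitz in $u$, with $\Lambda(E)\le2$ and $E(\,\cdot\,,I)=T$. Since $\|I\|=\sqrt n$, the first claim follows. Theorem 2 gives the second.

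(2) Let $(E,t)$ be such a model with $\Lambda=\Lambda(E)<\infty$, and let $y_1,\dots,y_n\in\mathbb R^k$ be the rows of $t$. An $n$-cycle commutes with no transposition $g=(i\,j)$. Hence $\|Tgu-gTu\|=\sqrt2$ for some basis vector $u$. Also $\|gt-t\|=\sqrt2\,\|y_i-y_j\|$. By (1), the rows are $\rho$-separated, where $\rho=1/(4\Lambda)$.

More than $n/2$ rows lie in the ball of radius $r=\|t\|\sqrt{2/n}$. At least two do, so $r\ge\rho/2$. Comparing volumes gives
$$n/2\le(1+2r/\rho)^k\le(4r/\rho)^k.$$
Therefore $\Lambda\|t\|\ge n^{1/2+1/k}/(32\sqrt2)$.

(3) The fixed input $t$ is within angle $\pi/(2q)$ of a mirror line. The corresponding reflection $g$ has $\|gt-t\|\le\pi\|t\|/q$. Since $gT=-Tg$, inequality (1) gives $1\le\pi\kappa(E,t)/q$. ∎

Parts 1 and 2 show that the factor in Theorem 2 cannot be smaller than $d^{1/k}/100$, for any $d\ge2$ and any $k$. Part 3 shows that $k\ge2$ is necessary. Some restriction on the group is also necessary. Any $n-1$ vectors in $\mathbb R^n$ are fixed by a reflection, so under $O(n)$ they cannot dominate a basis.

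### 3.1 Consequences for Approximately Equivariant Neural Processes

Proposition 1 preserves continuity of $E$ even when $\Lambda(E)=\infty$. For virtually toral groups, the approximants in Theorems 2 and 3 of Ashman et al. (2024) can therefore be rewritten with two fixed inputs, which may depend on $n$.

Theorem 3 says how many inputs are needed once sensitivity is limited. Suppose that we allow sensitivity $A\sqrt n$ for the operators in part 1, where $A$ exceeds the constant $C$ appearing there. For $n\ge3$, the worst-case number $k_n$ of fixed inputs then satisfies
$$\frac{\log n}{\log(50A)}\le k_n\le\max\left\{2,\left\lceil\frac{\log n}{\log(A/C)}\right\rceil\right\}.$$

The compression also applies directly to the decoder of a neural process. Since $\Phi(0)=0$, it preserves the equivariant prediction obtained by setting all fixed inputs to zero.

## 4 Related Work

**Symmetry-breaking inputs.** The closest results are those of Ashman et al. (2024), Goel et al. (2026) and Michaeli et al. (2026). Goel et al. prove universality over the functions that are equivariant to the stabiliser of the fixed input. Michaeli et al. specialise this to trivial stabilisers. They also bound the equivariance error by twice a Lipschitz constant times the norm of the fixed input, which is essentially (1). Xie and Smidt (2024) study sets of symmetry-breaking objects that depend on the input. None of these works gives a trade-off between the number of fixed inputs and the sensitivity.

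**Dimension reduction and group orbits.** For a finite group, the lemma of Johnson and Lindenstrauss (1984), in its random-projection form, gives constant loss with $k=O(\log|G|)$. For a permutation action on $\mathbb R^n$, applying it to the rows of $s$ gives $k=O(\log n)$. Theorem 2 covers every representation and gives the optimal loss down to $k=2$. Choosing one well-separated orbit is the initial vector problem for group codes (Slepian, 1968). The base-size theorem of Halasi and Podoski (2016) is a qualitative relative over finite fields. Bilipschitz invariant theory (Blum-Smith et al., 2025) studies distances between orbits, whereas domination concerns distances within one.

**Finite linear groups.** The outline of our proof follows Green (2020) on the width of transitive sets. He reduces to primitive groups, analyses the generalised Fitting subgroup following Collins (2008), and treats large alternating groups separately. The use of commutators and character ratios to locate elements near the identity comes from Guralnick and Tiep (2012). To our knowledge, the packing in Lemma 1 and the construction in Lemma 3 are new.

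## 5 Examples

**Translations.** By Theorem 1, one fixed input loses nothing. This is consistent with the ablations of Ashman et al. (2024), where the first input gives most of the improvement. It also shows that the number of fixed inputs, once positive, restricts non-equivariance only through further restrictions on the architecture.

**Periodic images.** Let $G$ consist of the translations of a square torus or periodic square grid, together with the eight symmetries of the square. It has an abelian subgroup of index at most 8, so $d\le16$. Two fixed inputs lose only an absolute constant, at every resolution.

**Sequences and hypergraphs.** For $\operatorname{Sym}(n)$ acting on tensors of order $r$, we have $d\le n^r$. Thus $O(r\log n)$ fixed tensors lose only a constant. For $r=1$, Theorem 3 shows that order $\log n$ is necessary, already for the operator that copies the previous token.

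## 6 Conclusion

For virtually toral groups, we have determined the worst-case cost of using only $k\ge2$ fixed inputs, up to an absolute constant. The result concerns Lipschitz equivariant maps. The map $\Phi$ need not be local, and we do not bound the size of a network that computes it. Groups such as $SO(3)$ are not covered. It would also be interesting to know whether two inputs always lose only a constant for solvable finite groups.

## A Proof of Theorem 2

For a Euclidean space $V$, we identify $V^k$ with the linear maps $\mathbb R^k\to V$, under the Frobenius norm. A group $G\le O(V)$ is *primitive* if it permutes the summands of no orthogonal decomposition of $V$ into two or more nonzero subspaces. Appendix B proves the following case.

**Proposition 2 (Primitive groups).** Let $G\le O(V)$ be finite and primitive, let $d=\dim V$, and let $k\ge2$. Every $s\in V^K$ is dominated by some $t\in V^k$ with $\|t\|\le Cd^{1/k}\|s\|$.

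The next lemma separates different blocks without using additional fixed inputs.

**Lemma 1 (Separation).** Let $V_1,\dots,V_m$ be Euclidean spaces of equal dimension, and let $a_i\in V_i^k$. There are $b_i\in V_i^k$ such that:

- (a) $\|b_i\|\le Cm^{1/k}\|a_i\|$;
- (b) $\|Xb_i\|\ge\|Xa_i\|$ for every linear map $X$ on $V_i$;
- (c) $\|Rb_i-b_{i'}\|\ge2\max(\|a_i\|,\|a_{i'}\|)$ for all $i\ne i'$ and all linear isometries $R\colon V_i\to V_{i'}$.

*Proof.* Identify the spaces, and consider the pseudometric $\operatorname{dist}(a,b)=\min_{R\in O(V_1)}\|Ra-b\|$. Let $\mathcal M$ be the set of symmetric $k\times k$ matrices with spectrum in $[1,3]$. We claim that
$$\|a(M-M')\|\le4\operatorname{dist}(aM,aM')\qquad(M,M'\in\mathcal M).\tag{2}$$
Put $y=Ra$ and $\rho=\|yM-aM'\|$. Since $y^{\mathsf T}y=a^{\mathsf T}a$,
$$\langle yM-aM',\,y-a\rangle=\tfrac12\langle(y-a)(M+M'),\,y-a\rangle\ge\|y-a\|^2.$$
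So $\|y-a\|\le\rho$, and $\|a(M-M')\|\le\|(a-y)M\|+\rho\le4\rho$. This proves (2).

Now let $M=2I+(Y+Y^{\mathsf T})/(8\sqrt k)$, where $Y$ has independent standard Gaussian entries. Since $\mathbb E\|Y\|_{\rm op}\le2\sqrt k$, we have $\mathbb P(M\in\mathcal M)\ge1/2$. For a unit vector $e$, the Gaussian vector $Me$ has covariance at least $I/(32k)$. It therefore lies in any given ball of radius $r$ with probability at most $(Cr)^k$.

Fix $a\ne0$ and $M'\in\mathcal M$. Diagonalise $a^{\mathsf T}a=\|a\|^2\sum_l\omega_le_le_l^{\mathsf T}$, so that $\sum_l\omega_l=1$. If $\|a(M-M')\|\le8\eta\|a\|$, then the indices with $\|(M-M')e_l\|\le16\eta$ have total weight at least $1/2$. Markov's inequality gives
$$\mathbb P\big(\|a(M-M')\|\le8\eta\|a\|\big)\le2(C\eta)^k.\tag{3}$$

Order the $a_i$ by increasing norm, and put $\eta=cm^{-1/k}\le1$. We choose $M_i\in\mathcal M$ successively, so that
$$\operatorname{dist}(a_iM_i,a_{i'}M_{i'})\ge\eta\|a_i\|\qquad(i'<i).$$
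For a given $i'$, any two matrices $M,M'\in\mathcal M$ that violate this condition satisfy $\|a_i(M-M')\|\le8\eta\|a_i\|$, by (2). By (3), all forbidden choices together have probability at most $2m(C\eta)^k<1/2$. So a choice exists. Take $b_i=(2/\eta)a_iM_i$. ∎

*Proof of Theorem 2.* The condition $\|t\|\ge\|s\|$ can be arranged at the end by scaling $t$ up. If $t=0$, then $s$ is invariant and every tuple dominates it. So we prove only the upper bound.

Both $\|t\|^2$ and $\|gt-t\|^2$ add over orthogonal invariant summands. By the Peter–Weyl theorem, it suffices to treat one irreducible representation $V$.

Suppose first that $G$ is finite. Choose an orthogonal decomposition $V=V_1\oplus\dots\oplus V_m$ permuted by $G$, with $m$ maximal. Irreducibility makes the action on the summands transitive. The stabiliser of $V_i$ acts primitively on $V_i$, since otherwise we could refine the decomposition.

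Let $s_i\in V_i^K$ be the component of $s$ in $V_i$. Proposition 2 gives $a_i\in V_i^k$ that dominates $s_i$ under the stabiliser. As above, we may assume that
$$\|s_i\|\le\|a_i\|\le C(\dim V/m)^{1/k}\|s_i\|.$$
Let $t=(b_i)_i$ be given by Lemma 1. Then $\|t\|\le C(\dim V)^{1/k}\|s\|$.

If $gV_i=V_i$, part (b) gives $\|gb_i-b_i\|\ge\|gs_i-s_i\|$. If $gV_i=V_{i'}$ with $i'\ne i$, part (c) gives
$$\|gb_i-b_{i'}\|\ge\|s_i\|+\|s_{i'}\|\ge\|gs_i-s_{i'}\|.$$
Summing squares shows that $t$ dominates $s$.

Finally, let $G$ have a torus $\mathbb T$ as its identity component, with index $q$. The group $H^2(G/\mathbb T,\mathbb T)$ is killed by $q$, and $\mathbb T$ is divisible. So the extension class comes from the $q$-torsion subgroup $\mathbb T[q]$, and some finite subgroup $H$ meets every component. The finite groups $H\,\mathbb T[r!]$ increase with $r$ and have dense union. Apply the finite case to each of them on $V$, and take a limit point of the resulting bounded sequence in $V^k$. ∎

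## B Proof of Proposition 2

Normalise $\|s\|=1$. By rescaling $t$, it suffices to achieve $\|gt-t\|\ge c\|gs-s\|$. We may also replace $G$ by any larger finite subgroup of $O(V)$, which is again primitive.

For a linear map $X$ on $V$, put $|X|_2^2=\operatorname{tr}(X^{\mathsf T}X)/d$. Define $\ell(g)=|g-I|_2$, so that $\ell(g)^2=2-2\operatorname{tr}(g)/d$. The function $\ell$ is subadditive, and invariant under conjugation and inversion. In particular, the commutator $[g,y]=gyg^{-1}y^{-1}$ satisfies $\ell([g,y])\le2\ell(g)$.

### B.1 Normal Subgroups and Bounded Dimension

The group $G$ permutes the isotypic summands of each of its normal subgroups. By primitivity, every normal subgroup therefore acts isotypically over $\mathbb R$.

Consequently an abelian normal subgroup $Z$ is cyclic. Either $Z\le\{\pm I\}$, or its elements have the form $\cos\phi\,I+\sin\phi\,J$ for an orthogonal complex structure $J$ in the linear span of $Z$. In the second case, $gJg^{-1}=\pm J$ for every $g\in G$. In both cases, $\|(z-I)v\|=\ell(z)\|v\|$ for all $z\in Z$ and $v\in V$.

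**Nets.** For $g\ne I$, put $X_g=(g-I)/\ell(g)$. For $0<\eta<1$, the maps $X_g$ from a single coset of $Z$ contain an $\eta$-net for $|\cdot|_2$ of size at most $C/\eta$. This is clear if $|Z|\le2$. Otherwise, the maps $g-I$ lie on a circle in a linear space of dimension at most three. A generic plane through the origin meets this circle at most twice. By Crofton's formula, its radial projection onto the unit sphere is a curve of length at most $2\pi$, and the claim follows.

**Bounded dimension.** By Jordan's theorem, we can choose $Z$ with $|G:Z|$ bounded in terms of $d$. Let $\gamma\in V^2$ be standard Gaussian. Since $\|X_g\|_{\rm op}\ge1$, we have $\mathbb P(\|X_g\gamma\|\le r)\le r^2/2$. Also $\|\gamma\|\le2\sqrt d$ with probability at least $1/2$.

The probability that some net point has $\|X_g\gamma\|\le3d\eta$ is at most $C|G:Z|d^2\eta$. This is below $1/2$ for some $\eta$ that depends only on $d$. When $\|\gamma\|\le2\sqrt d$, passing to a net point changes $\|X_g\gamma\|$ by at most $2d\eta$. So some such $\gamma$ satisfies
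$$\|(g-I)\gamma\|\ge d\eta\,\ell(g)\ge\eta\|(g-I)s\|\qquad(g\in G).$$
Padding $\gamma$ with zeros proves Proposition 2 for bounded $d$. From now on, $d$ exceeds a sufficiently large absolute constant.

### B.2 The Structure of a Primitive Group

A *component* of a finite group is a subnormal quasisimple subgroup. We use the classification of finite simple groups and the following facts.

- **(F1)** The generalised Fitting subgroup is a central product of the Fitting subgroup and the components, and it contains its own centraliser (Aschbacher, 2000, §31).
- **(F2)** Every finite simple group is generated by two elements (Aschbacher and Guralnick, 1984).
- **(F3)** Let $\theta$ be a faithful irreducible character of a quasisimple group $L$ of Lie type. Then $\log|L/Z(L)|\le C\log^2\theta(1)$ (Landazuri and Seitz, 1974). Moreover, $|\theta(y)|\le(1-c)\theta(1)$ for every noncentral $y$ (Gluck, 1993, 1995).
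- **(F4)** For large $m$, the only proper quasisimple cover of $\operatorname{Alt}(m)$ is the double cover, in which the preimage of $\operatorname{Alt}(6)$ is quasisimple. The only nontrivial irreducible character of this cover with degree at most $m^2/4$ is the standard character of $\operatorname{Alt}(m)$, of degree $m-1$ (Schur, 1911; Rasala, 1977).

Call a component $L$ *thin* if $L\cong\operatorname{Alt}(m)$ with $m\ge8$, and $V|_L$ is a multiple of a Specht module $S^\lambda$ with $\lambda_1=m-j$ and $1\le j\le m/4$. Such a module is real. It stays absolutely irreducible on $\operatorname{Alt}(m)$, since $\lambda$ is not self-conjugate.

Let $L_1,\dots,L_l$ be the thin components, with parameters $m_i,j_i$ and modules $U_i$. Their product $N$ is normal in $G$, and
$$V=U_1\otimes\dots\otimes U_l\otimes W,$$
where $N$ acts trivially on $W$. The group $\Gamma=\prod_i\operatorname{Sym}(m_i)$ acts on the first $l$ factors. By absolute irreducibility, $\Gamma$ lies in the linear span of $N$.

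**We may assume that $\Gamma\le G$.** Suppose that $gL_ig^{-1}=L_{i'}$ and $\sigma\in\operatorname{Sym}(m_i)$. Then $g\sigma g^{-1}$ is an orthogonal map on the factor $U_{i'}$ that normalises $L_{i'}$. Since $\operatorname{Aut}(\operatorname{Alt}(m))=\operatorname{Sym}(m)$, Schur's lemma places it in $\pm\operatorname{Sym}(m_{i'})$. Thus $G$ normalises $\pm\Gamma$. The group $\pm\Gamma G$ is finite, and the $L_i$ remain thin components in it.

Since $l\le\log_2d$, we can first replace $G$ by a finite overgroup with as many thin components as possible. Passing to $\pm\Gamma G$ then creates no new ones, which justifies the assumption.

**The generalised Fitting subgroup.** Let $Z$ be a maximal abelian normal subgroup of $G$, and let $G_0$ be its centraliser. Then $|G:G_0|\le2$. By maximality, every abelian subgroup of $G_0$ that is normal in $G$ lies in $Z$.

Let $F$ and $F^*$ be the Fitting and generalised Fitting subgroups of $G_0$. Both have centre $Z$, so (F1) gives $C_{G_0}(F^*)=Z$. The groups $G$ and $G_0$ have the same components. Also $Z$ commutes with $N$, so it acts only on the factor $W$.

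Since $F^*$ acts isotypically, it has a faithful irreducible character $\theta$ such that
$$\operatorname{tr}(y)/d=\operatorname{Re}\theta(y)/\theta(1)\qquad(y\in F^*).$$
By (F1), $\theta$ is a product of faithful irreducible characters $\theta_F$ of $F$ and $\theta_L$ of the components $L$. Their degrees multiply to at most $d$.

The group $F$ has nilpotency class at most two. Otherwise the penultimate nontrivial term of its lower central series would be characteristic, abelian and noncentral. It follows that $\theta_F$ vanishes off $Z$, and that $|F:Z|=\theta_F(1)^2\le d^2$ (Isaacs, 1976, 2.30–2.31).

Call a component *large* if its simple quotient is $\operatorname{Alt}(m)$ with $m>2\sqrt d$.

**Lemma 2 (Elements near the identity).** Suppose that there is no large component. Then:

- (a) $\log|G:Z|\le C\sqrt d\log^3d$;
- (b) there is an absolute $c_0>0$ such that $\ell(g)\ge c_0$ for all $g\in G\setminus\Gamma Z$.

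*Proof.* (a) There are at most $\log_2d$ components. By (F3) and the hypothesis, each simple quotient has order at most $\exp(C\sqrt d\log d)$. Hence $h=|F^*:Z|$ satisfies $\log h\le C\sqrt d\log^2d$. By (F2), $F^*$ is generated by $Z$ and at most $4\log_2d$ further elements.

The group $G_0/Z$ acts faithfully on $F^*$ and fixes $Z$ pointwise. Let $x$ be a generator, with order $o\le h$ modulo $Z$. Any image $y$ of $x$ satisfies $y^o=x^o$. This equation has at most $o$ solutions in each coset of the cyclic central subgroup $Z$. So each generator has at most $h^2$ possible images, which proves (a).

(b) We first claim that $\ell(y)\ge c$ for every noncentral element $y$ of a component $L$ that is not thin. For groups of Lie type, this follows from (F3). Any finite list of groups $L$ can be absorbed into the constant. So suppose that $L/Z(L)=\operatorname{Alt}(m)$, with $m$ sufficiently large.

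The commutator of $y$ with a suitable lift of a 3-cycle is a noncentral element of the preimage $H$ of an alternating group on six points. The group $H$ is quasisimple and has order at most 720. Every element of $H$ is therefore a product of at most 720 conjugates of this commutator. Thus $\ell\le C\ell(y)$ on $H$.

If $L$ is the double cover, then $H$ contains $-I$, and the claim follows. Otherwise, $\theta_L$ is a constituent of a character $\chi^\lambda$ whose diagram has all rows and columns shorter than $3m/4$. Its normalised value at a 3-cycle is (Ingram, 1950)
$$\frac{3\left(\sum_{b\in\lambda}\operatorname{content}(b)^2-\binom m2\right)}{m(m-1)(m-2)}.$$
This expression equals one for the contents $0,\dots,m-1$. The $i$th box of a standard tableau of shape $\lambda$ has content at most $\min(i-1,3m/4)$ in absolute value. So the expression is at most $1-c$. Since $H$ contains a 3-cycle, the claim follows.

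Now let $\ell(g)<c_0$, with $c_0$ small. We determine the action of $g$ in four steps.

1. We have $g\in G_0$. Otherwise $g$ anticommutes with $J$, and so has trace zero.
2. For $y\in F$, the element $[g,y]\in F$ has nonzero trace, so it lies in $Z$. Hence $y\mapsto[g,y]$ is a homomorphism $F\to Z$, and $\ell<2c_0$ on its image. Every nontrivial subgroup of $Z$ contains an element with $\ell\ge\sqrt3$. So $g$ centralises $F$.
3. The element $g$ normalises every component $L$. Otherwise, choose $y\in L$ with $\theta_L(y)=0$, using Burnside's theorem on zeros of characters. The product form of $\theta$ then gives $\operatorname{tr}[g,y]=0$.
4. If $L$ is not thin, the claim gives $[g,y]\in Z(L)$ for all $y\in L$. Since $L$ is perfect, $g$ centralises $L$.

On $N$, the element $g$ acts as some $\sigma\in\Gamma$. Since $\sigma$ lies in the span of $N$, it centralises $F$ and the other components. Therefore $\sigma^{-1}g\in C_{G_0}(F^*)=Z$. ∎

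### B.3 A Large Component

Suppose that $L$ is a large component. By (F4), it is thin with $j=1$. No other component is conjugate to it, because $(m-1)^2>d$. So $L$ is normal.

In this subsection only, let $W$ denote the multiplicity space of $L$. Then $\dim W=d/(m-1)\le m-3$, and
$$V=\Big\{(v_x)\in W^m:\sum_xv_x=0\Big\}.$$
By Schur's lemma, every $g\in G$ has the form $\sigma\otimes R$, with $\sigma\in\operatorname{Sym}(m)$ and $R\in O(W)$.

Write $s=(s_x)$ with $s_x\in W^K$, and put $p_x=\|s_x\|^2$. Diagonalise
$$\sum_xs_xs_x^{\mathsf T}=\sum_{x\le\dim W}\omega_xe_xe_x^{\mathsf T}.$$
For larger $x$, put $\omega_x=0$ and let $e_x$ be any unit vector. For $x\le m-3$, apply Lemma 1 to
$$a_x=\big(\sqrt{p_x+\omega_x}\,e_x,0,\dots,0\big)\in W^k.$$
The resulting $b_x$ satisfy $\sum_x\|b_x\|^2\le D^2$, where $D=Cm^{1/k}\ge3$. Changing their signs preserves the conclusions of Lemma 1. By averaging over signs, we can arrange that $b=\sum_{x\le m-3}b_x$ has norm at most $D$.

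Choose $v\in W^k$ of norm $2D$, and set
$$b_{m-2}=v,\qquad b_{m-1}=2v,\qquad b_m=-3v-b.$$
Then $t=(b_x)$ lies in $V^k$, and $\|t\|\le Cd^{1/k}$. Each of the last three entries differs in norm by at least $D$ from every other entry. Together with Lemma 1(c), this gives
$$\|Rb_x-b_{x'}\|^2\ge4(p_x+\omega_x)\qquad(x\ne x').$$
Use this bound at the points moved by $\sigma$, and Lemma 1(b) at the fixed points. We obtain
$$\begin{aligned}\|gt-t\|^2&\ge4\sum_{\sigma x\ne x}p_x+\sum_x\omega_x\|(R-I)e_x\|^2\\&\ge\|(\sigma\otimes I)s-s\|^2+\|(I\otimes R)s-s\|^2\ \ge\ \tfrac12\|gs-s\|^2.\end{aligned}$$
This settles the case of a large component. We assume from now on that there is none.

### B.4 Thin Components

Let $\Omega=\bigsqcup_i\Omega_i$ be the set permuted by $\Gamma$, where $|\Omega_i|=m_i$. Put $\nu(x)=j_i/m_i$ for $x\in\Omega_i$, and put $\nu(\sigma)=\sum_{\sigma x\ne x}\nu(x)$.

**Lemma 3 (Detecting permutations).**

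- (a) For all $\sigma\in\Gamma$ and $z\in Z$, we have $\ell(\sigma z)^2\ge c\min(1,\nu(\sigma))$.
- (b) There is $t_0\in V^k$ with $\|t_0\|\le Cd^{1/k}$ such that $\|(g-I)s\|\le\|(g-I)t_0\|+C\ell(g)$ for all $g\in\Gamma Z$.

*Proof.* **Step 1: vectors define random subsets.** For a thin partition $\lambda=(m-j,\mu)$, consider
$$\widetilde U=\operatorname{Ind}_{\operatorname{Sym}(j)\times\operatorname{Sym}(m-j)}^{\operatorname{Sym}(m)}(S^\mu\otimes1)=\bigoplus_{|A|=j}\widetilde U_A.$$
A permutation $\sigma$ maps $\widetilde U_A$ onto $\widetilde U_{\sigma A}$. It acts trivially on $\widetilde U_A$ if it fixes $A$ pointwise. By Pieri's rule, $\widetilde U$ is the sum of one copy of $S^\lambda$ and of Specht modules whose first row is longer than $m-j$.

Taking tensor products, we embed $V$ isometrically in an orthogonal sum $\bigoplus_A\widetilde V_A$. Here $A\subset\Omega$ runs over the sets with $|A\cap\Omega_i|=j_i$ for every $i$. The element $\sigma z$ maps $\widetilde V_A$ onto $\widetilde V_{\sigma A}$.

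A unit vector or unit tuple $v$ defines a probability law $P_v(A)=\|v_A\|^2$. Splitting $v$ according to whether $\sigma$ fixes $A$ pointwise gives
$$\|\sigma v-v\|^2\le4\min\Big(1,\sum_{\sigma x\ne x}P_v(x\in A)\Big).\tag{4}$$

**Step 2: vectors with product laws.** Call $f\colon\Omega\to\mathbb R$ *admissible* if each $\Omega_i$ has a partition into $j_i$ parts, on each of which $\sum f=0$ and $\sum f^2=1$. We construct a unit vector $v(f)\in\bigotimes_iU_i$ with the following law: $A$ contains one point from each part, chosen independently, and $x$ is chosen with probability $f(x)^2$.

It suffices to treat one tensor factor, with parts $B_1,\dots,B_j$. Fix a unit vector $a\in\widetilde U_{\{1,\dots,j\}}$. For distinct points $x_1,\dots,x_j$, put $a_x=\pi a$, where $\pi$ is any permutation with $\pi(b)=x_b$ for all $b\le j$. Define
$$v(f)=\sum_{x\in B_1\times\dots\times B_j}f(x_1)\cdots f(x_j)\,a_x.$$
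This vector has the required law. We must check that it lies in $S^\lambda$.

Each restriction $f|_{B_b}$ is a linear combination of differences of two point masses. So $v(f)$ is a linear combination of vectors, each of which is negated by every member of some set of $j$ disjoint transpositions. A Specht module with first row longer than $m-j$ contains no such nonzero vector. Indeed, each of its tabloids has fewer than $j$ entries outside the first row. The tabloid is therefore fixed by one of the transpositions, and its coefficient must vanish. Projections onto the summands of $\widetilde U$ are equivariant, so $v(f)\in S^\lambda$.

**Step 3: displacement of these vectors.** Let $w\in W$ be a unit vector, and put $v=v(f)\otimes w$. We claim that
$$\|\sigma zv-v\|^2\ge\frac13\min\Big(1,\sum_x\big(|f(\sigma x)|-|f(x)|\big)^2\Big).\tag{5}$$
Let $P$ and $P'$ be the laws of $A$ and $\sigma A$. The left side is at least the squared Hellinger distance $h^2=\sum_A(\sqrt{P(A)}-\sqrt{P'(A)})^2$. We bound $h$ by the standard method of testing with a linear statistic.

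The one-point marginals are $q=f^2$ and $q'=q\circ\sigma^{-1}$. With the convention $0/0=0$, put
$$\varphi=\frac{q-q'}{q+q'},\qquad\alpha=\sum_x\frac{(q-q')^2}{q+q'},\qquad\psi(A)=\sum_{x\in A}\varphi(x).$$
The means of $\psi$ under $P$ and $P'$ differ by $\alpha$. By independence, its two variances sum to at most $\sum_x\varphi^2(q+q')=\alpha$. Let $\bar\psi$ be $\psi$ minus the average of its two means. The Cauchy–Schwarz inequality gives
$$\alpha^2=\Big(\sum_A\bar\psi\,(P-P')\Big)^2\le2h^2\sum_A\bar\psi^2(P+P')\le h^2(2\alpha+\alpha^2).$$
Thus $h^2\ge\min(1,\alpha)/3$. Since $\alpha\ge\sum_x(\sqrt q-\sqrt{q'})^2$, this proves (5).

**Step 4: proof of (a).** Choose an admissible $f$ that equals $\pm1/\sqrt2$ on $2j_i$ points of each $\Omega_i$, and vanishes elsewhere. Take $\tau\in\Gamma$ and a unit vector $w\in W$ independently and uniformly at random. By Schur's lemma, $\tau v(f)\otimes w$ has second moment $I/d$. Applying (5) to $\tau^{-1}\sigma\tau$ and averaging gives
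$$\ell(\sigma z)^2\ge\tfrac16\,\mathbb P(\sigma Q\ne Q).$$
Here $Q$ is a union of independent uniform subsets $Q_i\subset\Omega_i$ of size $2j_i$.

Let $\sigma_i$ be the component of $\sigma$ on $\Omega_i$. Choose $r$ disjoint pairs $(x,\sigma x)$ in $\Omega_i$, where $r$ is at least a third of the number of points moved by $\sigma_i$. Let $Y$ count the pairs with $x\in Q_i$ and $\sigma x\notin Q_i$. Put $\xi=2rj_i/m_i\ge\frac23\nu(\sigma_i)$.

Since $2j_i\le m_i/2$, we have $\mathbb EY\ge\xi/2$ and $\mathbb EY^2\le\xi+\xi^2$. The second-moment inequality gives $\mathbb P(\sigma_iQ_i\ne Q_i)\ge c\min(1,\nu(\sigma_i))$. Independence over $i$ proves (a).

Now apply (4) to an orthonormal basis of $V$, scaled by $d^{-1/2}$. Its law is $\Gamma$-invariant, so its marginals are $\nu$. Hence $\ell(\sigma)^2\le4\min(1,\nu(\sigma))$. Together with (a), this gives
$$\ell(z)\le\ell(\sigma)+\ell(\sigma z)\le C\ell(\sigma z).\tag{6}$$

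**Step 5: proof of (b).** Put $p(x)=P_s(x\in A)$. Then $p\le1$, and $p$ sums to $j_i$ on $\Omega_i$. In each $\Omega_i$, call $2j_i$ points with the smallest values of $p$ *anchors*, and call the remaining points *ordinary*. An anchor satisfies $p(x)\le j_i/(m_i-2j_i)\le2\nu(x)$.

For $g=\sigma z$, let $\beta$ be the sum of $p$ over the ordinary points moved by $\sigma$. By (4), (6) and part (a),
$$\|(g-I)s\|\le2\min(1,\beta)^{1/2}+C\ell(g).\tag{7}$$

Put $\delta=cd^{-1/k}\le3/8$. For each ordinary point $x$, choose $y_x\in[0,\sqrt{p(x)}/8]^k$, so that distinct ordinary points in the same $\Omega_i$ satisfy
$$\|y_x-y_{x'}\|^2\ge k\delta^2\max(p(x),p(x')).\tag{8}$$
To do this, proceed in order of increasing $p$, taking $y_x=0$ when $p(x)=0$. At each later step, at most $m_i\le d$ balls are forbidden. Each occupies a fraction at most $(C\delta)^k$ of the cube, so a choice remains.

Partition the ordinary points of $\Omega_i$ into $j_i$ parts, by adding points one at a time to a part of least total $p$-weight. Every part has weight at most two. Add two anchors to each part.

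For $a=1,\dots,k$, we define an admissible function $f_a$. On ordinary points, put $f_a(x)=\pm y_x(a)$. Choose the signs greedily, so that within each part their sum $S_1$ satisfies $|S_1|\le1/8$. Their sum of squares $S_2$ is at most $1/32$. Give the two anchors of the part the values
$$-\frac{S_1}2\pm\sqrt{\frac{1-S_2}2-\frac{S_1^2}4}.$$
Then $f_a$ is admissible. Moreover, $|f_a|\ge1/2$ on anchors and $|f_a|\le1/8$ on ordinary points.

Write $\Delta_a(x)=|f_a(\sigma x)|-|f_a(x)|$. Every ordinary point $x$ moved by $\sigma$ satisfies
$$\frac1k\sum_a\min\big(p(x),\Delta_a(x)^2\big)\ge\delta^2p(x).\tag{9}$$
To check this, assume that $p(x)>0$. If $\sigma x$ is an anchor, then $|\Delta_a(x)|\ge3/8$, and (9) follows. Otherwise, put $p^*=\max(p(x),p(\sigma x))$. Since $\Delta_a(x)^2\le p^*$, each minimum is at least $p(x)\Delta_a(x)^2/p^*$. Now (9) follows from (8).

Let $Y_a$ be the sum of $\min(p(x),\Delta_a(x)^2)$ over the ordinary points moved by $\sigma$. Then $Y_a\le\beta$, so $\min(1,Y_a)\ge Y_a/\max(1,\beta)$. By (9),
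$$\frac1k\sum_a\min(1,Y_a)\ge\delta^2\min(1,\beta).$$
Fix a unit vector $w\in W$, and define
$$t_0=\frac4{\delta\sqrt k}\big(v(f_1)\otimes w,\dots,v(f_k)\otimes w\big).$$
This tuple does not depend on $g$, and $\|t_0\|=4/\delta$. By (5), $\|(g-I)t_0\|^2\ge4\min(1,\beta)$. Combining this with (7) proves (b). ∎

### B.5 Adding Gaussian Noise

Let $\gamma\in V^k$ have independent $\mathcal N(0,1/(dk))$ coordinates, and put $t=t_0+\gamma$. If $|X|_2=1$, Gaussian concentration (Vershynin, 2018, Theorem 6.3.2) gives
$$\mathbb P\Big(\big|\|X\gamma\|-1\big|>\tfrac12\Big)\le2\exp\big(-cd/\|X\|_{\rm op}^2\big).$$
Translating a symmetric convex set does not increase its centred Gaussian measure (Anderson, 1955). So the same bound holds for $\mathbb P(\|Xt\|<1/2)$.

Apply both bounds to the nets of Appendix B.1, with $\eta=d^{-2}$. We have $\|X_g\|_{\rm op}\le2/\ell(g)$, and there are three kinds of coset.

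- On $Z$ itself, $\|X_g\|_{\rm op}=1$.
- Outside $\Gamma Z$, Lemma 2(b) gives $\ell(g)\ge c_0$.
- On $\sigma Z$, where $\sigma\in\Gamma$ moves $r\ge1$ points, Lemma 3(a) gives $\ell(g)^2\ge c\min(1,r/\sqrt d)$. This uses $m_i\le2\sqrt d$.

Since $|\Omega|\le2\sqrt d\log_2d\le d$, at most $d^r$ elements of $\Gamma$ move exactly $r$ points. The total failure probability is therefore at most
$$Cd^2\Big(|G:Z|\,e^{-cd}+\sum_{r\ge1}d^re^{-cr\sqrt d}\Big).$$
By Lemma 2(a), this is below $1/2$ for large $d$. Also $\|\gamma\|\le2$ with probability at least $3/4$. Fix an outcome for which all these bounds hold.

Then $\|t\|\le Cd^{1/k}\le C\sqrt d$. Passing to a net point changes $\|X_g\gamma\|$ and $\|X_gt\|$ by at most $C/d$. Hence every $g\in G$ satisfies
$$\|(g-I)\gamma\|\le2\ell(g),\qquad\|(g-I)t\|\ge\ell(g)/4.$$

If $g\notin\Gamma Z$, then $\|(g-I)s\|\le2\le(8/c_0)\|(g-I)t\|$. If $g\in\Gamma Z$, Lemma 3(b) gives
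$$\|(g-I)s\|\le\|(g-I)t\|+\|(g-I)\gamma\|+C\ell(g)\le C\|(g-I)t\|.$$
So an absolute multiple of $t$ dominates $s$. This proves Proposition 2, and with it Theorem 2. ∎
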